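Claude

*Autonomous unpublished manuscript*

*Research Article*

# Exact Weight Conditions and Rates for the W-Mappings of an Infinite Family of Firmly Nonexpansive Mappings in Hilbert Spaces

We determine how large the weights $\gamma_k$ of a $W$-mapping may be when the generating mappings are firmly nonexpansive on a whole Hilbert space. The viscosity scheme of Cheng and Zhang converges strongly for all consistent problems of this kind and all standard control sequences if and only if $\gamma_1/2,\gamma_2/4,\gamma_3/4,\ldots$ is a chain sequence. Infinitely many weights may then exceed $1$. For every such weight sequence we find, up to absolute constants, the worst-case rate of asymptotic regularity of the powers of each finite $W$-mapping. For rates uniform in the number of mappings, every exponent in $[1/4,1/2]$ occurs, and the plain product is the only case with no rate.

## 1. Introduction and Preliminaries

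Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the set of fixed points of $T$. For $A:C\to H$, the set
$$\mathrm{VI}(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}\tag{1.1}$$
equals $F(P_C(I-rA))$ for every $r>0$. The Euclidean plane is identified with $\mathbb C$, and a complex number with the operator of multiplication by it.

The following notions are used.

(a) $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

(b) A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0<\kappa<1$.

(c) A bounded self-adjoint operator $B$ is *strongly positive* with constant $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

(d) For $\nu>-1$, the class $\mathcal T_\nu$ consists of the mappings $T:H\to H$ with
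$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H.\tag{1.2}$$
Equivalently, $I-(1+\nu)(I-T)$ is nonexpansive. The cases $\nu>0$, $\nu=0$, and $\nu<0$ give the averaged mappings, the nonexpansive mappings, and the strict pseudocontractions. The members of $\mathcal T_1$ are the *firmly nonexpansive* mappings, which include projections and resolvents.

(e) Positive numbers $c_1,c_2,\ldots$ form a *chain sequence* if $c_k=(1-g_{k-1})g_k$, where $g_0=0$ and $0<g_k<1$ for $k\ge1$.

To merge mappings $T_1,T_2,\ldots$ into one, Shimoji and Takahashi [1] used weights $\gamma_k>0$ and the recursion
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\ldots,1),\qquad W_n=U_{n,1}.\tag{1.3}$$

**Lemma 1.1** (see [1]). *Let $T_k:C\to C$ be nonexpansive mappings with a common fixed point, and let $0<\gamma_k\le\eta<1$. Then $Wx=\lim_nW_nx$ exists for each $x\in C$, and $F(W)=\bigcap_kF(T_k)$.*

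Cheng and Zhang [3] combined (1.3) with the viscosity method of Marino and Xu [2] in the scheme
$$\begin{gathered}x_1\in C,\qquad y_n=\beta_n\gamma f(x_n)+(I-\beta_nB)W_nP_C(I-r_nA)x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_Cy_n.\end{gathered}\tag{1.4}$$
We call the data of (1.4) *standard* if $A$ is $\alpha$-inverse-strongly monotone, $f:C\to H$ is a $\kappa$-contraction, $B$ is strongly positive with constant $\bar\gamma$, $0<\gamma<\bar\gamma/\kappa$, $\alpha_n,\beta_n\in(0,1)$, and

(i) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;

(ii) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$;

(iii) $0<\inf_nr_n\le\sup_nr_n<2\alpha$;

(iv) $F:=\bigcap_kF(T_k)\cap\mathrm{VI}(C,A)\ne\emptyset$.

For mappings and weights as in Lemma 1.1, with $r_{n+1}-r_n\to0$ and with $f$ and $B$ mapping $C$ into itself, the main theorem of [3] gives strong convergence of $\{x_n\}$ to the unique $q\in F$ satisfying
$$\langle Bq-\gamma f(q),p-q\rangle\ge0,\quad\forall p\in F.\tag{1.5}$$

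The bound $\gamma_k\le\eta<1$ has since been weakened. The preprint [4] studies viscosity iterations with weights in $(0,1)$. It shows that, for such weights, the limit in Lemma 1.1 exists for all families exactly when $\gamma_1\cdots\gamma_n\to0$.

The scheme (1.4) suggests going past $1$. Its last projection returns the iterate to $C$ wherever $W_n$ sends it. So if the $T_k$ are defined on $H$, the scheme makes sense for arbitrary positive weights. For merely nonexpansive mappings, a weight $\gamma_n>1$ makes $W_n$ expansive in the worst case: take $T_n=-I$, $T_{n-1}=-I$ if $n\ge2$, and all other $T_k=I$. A single firmly nonexpansive mapping, however, tolerates any weight up to $2$. Which weight sequences does an infinite family tolerate, and what do the extreme ones cost?

For a fixed number of mappings there are established tools. Averagedness constants of compositions were found in [5, 6], extended to over-relaxed factors in [7, 8], and shown to be tight for two averaged factors in [9]. Also, $W_n$ has the form of an explicit Runge–Kutta step. The idea of characterizing contractivity by a quadratic form, and testing the form on small rotations, comes from the stability theory of such methods [10, 11]. The equivalence of (a) and (b) in Theorem 2.1 is an instance of that idea. Our convergence proof uses the subsequence method of [14, 15].

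This paper answers the question at unbounded depth. Theorem 2.1 characterizes the weights for which (1.4) converges for all standard data with $T_k\in\mathcal T_\nu$, $\nu\ne0$. For firmly nonexpansive families with a common fixed point, Theorem 2.2 characterizes the weights for which $W_n$ never acquires extra fixed points. For the firmly nonexpansive weights of Theorem 2.1, Theorem 2.3 decides when $W$ always exists. Theorem 2.4, the main quantitative result, gives the worst-case residual of the powers of $W_n$ for these weights, with constants independent of $n$ and of the weights. All necessity statements concern the whole class of mappings named in them, and an individual family may tolerate more.

We now collect the lemmas. For positive numbers $c_k$, put
$$J_{l,n}(\xi)=\sum_{k=l}^n\|\xi_k\|^2-2\sum_{k=l+1}^n\sqrt{c_k}\,\langle\xi_{k-1},\xi_k\rangle.\tag{1.6}$$
A form of this type that is nonnegative on real sequences is also nonnegative on $H$-valued sequences, by expansion in an orthonormal basis.

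**Lemma 1.2** (see [12, 13]). *The sequence $\{c_k\}_{k>l}$ is a chain sequence if and only if $J_{l,n}$ is nonnegative for every $n>l$.*

**Lemma 1.3** (see [2]). *If $B$ is strongly positive with constant $\bar\gamma$ and $0<\beta\le\|B\|^{-1}$, then $\|I-\beta B\|\le1-\beta\bar\gamma$.*

**Lemma 1.4** (see [15]). *Let $a_n\ge0$, $l_n\in(0,1)$, $\sum_nl_n=\infty$, and $a_{n+1}\le(1-l_n)a_n+l_n\tau_n$. Suppose that $\limsup_j\tau_{n_j}\le0$ along every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

**Lemma 1.5** (see [6, 16]). (a) *If $S:C\to H$ is nonexpansive, $z_j\in C$, $z_j\rightharpoonup z$, and $z_j-Sz_j\to0$, then $Sz=z$.*

(b) *If $A$ is $\alpha$-inverse-strongly monotone and $0<r<2\alpha$, then $S=P_C(I-rA)$ is nonexpansive, and for $x\in C$, $q\in\mathrm{VI}(C,A)$,*
$$\|Sx-q\|^2\le\|x-q\|^2-\Bigl(1-\frac r{2\alpha}\Bigr)\|x-Sx\|^2.$$

Put $\pi_k=\gamma_1\cdots\gamma_k$. For finitely supported sequences $d=\{d_k\}$, define
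$$\mathcal H_\nu(d)=\sum_{k\ge1}\pi_k\Bigl[(1-\gamma_k)\|d_k\|^2+\nu\|d_k-\gamma_{k+1}d_{k+1}\|^2\Bigr].\tag{1.7}$$
Given $n$, any mappings $T_k:H\to H$, and $z,z'\in H$, we use the notation
$$\begin{gathered}x=z-z',\qquad u_k=U_{n,k}z-U_{n,k}z',\qquad t_k=T_kU_{n,k+1}z-T_kU_{n,k+1}z',\\ d_k=x-t_k,\qquad\phi_k=\|u_{k+1}\|^2-\|t_k\|^2-\nu\|u_{k+1}-t_k\|^2,\qquad E=\|x\|^2-\|u_1\|^2,\end{gathered}\tag{1.8}$$
with $d_k=0$ for $k>n$. Thus $u_k=x-\gamma_kd_k$ and $u_{k+1}-t_k=d_k-\gamma_{k+1}d_{k+1}$. If $T_k\in\mathcal T_\nu$, then $\phi_k\ge0$.

**Lemma 1.6.** (a) *For arbitrary mappings,*
$$E=\sum_{k=1}^n\pi_k\phi_k+\mathcal H_\nu(d).\tag{1.9}$$

(b) *Let $b$ be a real sequence supported in $\{1,\ldots,n\}$, and put $\omega_k=b_k-\gamma_{k+1}b_{k+1}$. On $\mathbb C$, take $z=1$, $z'=0$, and*
$$T_k=\frac{\nu+e^{-i(1+\nu)\varepsilon\omega_k}}{1+\nu}\in\mathcal T_\nu.$$
*Then $\phi_k=0$, and $d_k=i\varepsilon b_k+O(\varepsilon^2)$ as $\varepsilon\to0$.*

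(c) *Let $\nu\ne0$, let $\mathcal H_\nu$ be nonnegative, and let $T_k\in\mathcal T_\nu$ have a common fixed point $p$. If $\{z_j\}$ is bounded, $n_j\to\infty$, and $z_j-W_{n_j}z_j\to0$, then $z_j-T_kz_j\to0$ for every $k$.*

*Proof.* (a) From $u_k=(1-\gamma_k)x+\gamma_kt_k$ we get
$$\|x\|^2-\|u_k\|^2=\gamma_k\Bigl[\|x\|^2-\|u_{k+1}\|^2+\phi_k+\nu\|u_{k+1}-t_k\|^2+(1-\gamma_k)\|d_k\|^2\Bigr].$$
Iterate this and use $u_{n+1}=x$.

(b) Since $I-(1+\nu)(I-T_k)$ is a rotation, (1.2) holds with equality. Also $T_k=1-i\varepsilon\omega_k+O(\varepsilon^2)$ and $d_k=1-T_k(1-\gamma_{k+1}d_{k+1})$. Backward induction gives the expansion.

(c) Apply (1.9) with $n=n_j$, $z=z_j$, and $z'=p$. As $j\to\infty$, we have $d_1\to0$ and $E\to0$, hence $\mathcal H_\nu(d)\to0$. The matrix $(\Lambda_{kl})$ of $\mathcal H_\nu$ is tridiagonal, and $\Lambda_{k,k+1}=-\nu\pi_{k+1}\ne0$. The Cauchy–Schwarz inequality for a nonnegative form gives
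$$\Bigl\|\sum_l\Lambda_{kl}d_l\Bigr\|^2\le\Lambda_{kk}\,\mathcal H_\nu(d)\to0.$$
By induction on $k$, each $d_k$ tends to $0$. If $L$ is a Lipschitz constant of $T_k$, then $\|z_j-T_kz_j\|\le\|d_k\|+L\gamma_{k+1}\|d_{k+1}\|\to0$. □

From now on, $c_1=\gamma_1/2$ and $c_k=\gamma_k/4$ for $k\ge2$. For $d$ supported in $\{1,\ldots,n\}$, expanding (1.7) gives
$$\mathcal H_1(d)=2J_{0,n}(\xi),\qquad\xi_k=\sqrt{\pi_k}\,d_k\ \ (k\ge1),\quad\xi_0=\sqrt{c_1}\,\xi_1.\tag{1.10}$$
This value of $\xi_0$ minimizes $J_{0,n}$ when the other variables are fixed. By Lemma 1.2, $\mathcal H_1$ is therefore nonnegative exactly when $\{c_k\}_{k\ge1}$ is a chain sequence. We call such weights *admissible*. With $\delta_k=2g_k-1$ for $k\ge1$, admissibility means that
$$\gamma_k=(1-\delta_{k-1})(1+\delta_k),\qquad\delta_0=0,\quad-1<\delta_k<1.\tag{1.11}$$
All weights in $(0,1]$ are admissible, by (1.7). The choice $\delta_k=(-1)^k\delta$, with $0<\delta<1$, gives $\gamma_k=(1+\delta)^2$ for all even $k$, so infinitely many weights can be close to $4$.

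For admissible weights put $D_0=1$ and $D_k=\prod_{j\le k}(1-\delta_j^2)$. Then $\pi_k=(1+\delta_k)D_{k-1}$ and $D_k=(1-\delta_k)\pi_k$. We add to (1.8) the quantities
$$s_k=(1+\delta_k)d_k,\qquad w_k=s_{k+1}-d_k,\qquad e_k=\|x\|^2-\|x-s_k\|^2.$$
Note that $s_1=x-u_1$, $e_1=E$, and $e_{n+1}=0$.

**Lemma 1.7.** *Let the weights be admissible, let $\nu=1$, and let $T_k\in\mathcal T_1$. For $1\le k\le n$,*
$$D_{k-1}e_k=\sum_{j=k}^n\bigl(\pi_j\phi_j+D_j\|w_j\|^2\bigr),\tag{1.12}$$
$$\delta_k\|d_k\|^2=\delta_k\bigl(e_{k+1}+\|w_k\|^2\bigr)-2\langle w_k,t_k\rangle-\phi_k.\tag{1.13}$$
*In particular, $\|x-s_k\|\le\|x\|$. If $e_k\le\bar e$ for all $k$, then*
$$\sum_{k=1}^nD_k\delta_k^2e_{k+1}^2\le3\bar eE.\tag{1.14}$$

*Proof.* We have $\phi_k=2\langle u_{k+1}-t_k,t_k\rangle$ and
$$u_{k+1}-t_k=d_k-(1-\delta_k)s_{k+1}=\delta_ks_{k+1}-w_k,\qquad2\langle s_{k+1},t_k\rangle=e_{k+1}+\|w_k\|^2-\|d_k\|^2.$$
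The second expression for $u_{k+1}-t_k$ gives (1.13). The first gives
$$e_k=(1+\delta_k)\phi_k+(1-\delta_k^2)\bigl(e_{k+1}+\|w_k\|^2\bigr).$$
Multiplying by $D_{k-1}$ and summing yields (1.12). Hence $e_k\ge0$ and $D_ke_{k+1}\le E$.

For (1.14) we may assume $E>0$. Put $\tau=E/\bar e$. If $D_k\ge\tau$, the $k$th term is at most
$$E^2\delta_k^2/D_k=E^2(1/D_k-1/D_{k-1}),$$
so these terms total at most $E^2/\tau=\bar eE$. The first term with $D_k<\tau$ is at most $\bar e^2\tau=\bar eE$. Each later term is at most $\bar e^2(D_{k-1}-D_k)$, so the later terms also total at most $\bar eE$. □

## 2. Main Results

**Theorem 2.1.** *Let $\nu>-1$, $\nu\ne0$, and $\gamma_k>0$ for all $k$. The following are equivalent.*

(a) *The form $\mathcal H_\nu$ is nonnegative on finitely supported real sequences.*

(b) *For every Hilbert space and every family $\{T_k\}\subset\mathcal T_\nu$, all the mappings $W_n$ are nonexpansive.*

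(c) *For every Hilbert space, every family $\{T_k\}\subset\mathcal T_\nu$, and all standard data, the sequence (1.4) converges strongly to the solution $q$ of (1.5).*

*For firmly nonexpansive mappings, these conditions hold if and only if $\gamma_1/2,\gamma_2/4,\gamma_3/4,\ldots$ is a chain sequence.*

*Proof.* The last assertion was obtained from (1.10), and (a) implies (b) by (1.9).

First, suppose that (a) fails. Choose $b$ supported in $\{1,\ldots,N\}$ with $\mathcal H_\nu(b)<0$. Take $T_1,\ldots,T_N$ from Lemma 1.6(b), and let $T_k=I$ for $k>N$. Each $W_n$ is a complex number, $W_n=W_N$ for $n\ge N$, and
$$1-|W_N|^2=\varepsilon^2\mathcal H_\nu(b)+O(\varepsilon^3)<0$$
for small $\varepsilon>0$. So (b) fails.

Now take $C=\mathbb C$, $A=0$, $f=0$, $B=I$, $\gamma=1$, $\beta_n=1/(n+1)$, $\alpha_n=\sigma$, and $x_1=1$. Then $0\in F$ and
$$x_{n+1}=\bigl(\sigma+(1-\sigma)(1-\beta_n)W_n\bigr)x_n.$$
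Choose $\sigma>0$ so small that $|\sigma+(1-\sigma)W_N|>1$, avoiding the countably many values for which some factor vanishes. Then $|x_n|\to\infty$, and (c) fails.

Next, assume (a), and consider standard data. Put
$$G=B-\gamma f,\qquad\mu=\bar\gamma-\gamma\kappa,\qquad\rho_n=P_C(I-r_nA)x_n,\qquad a_n=\|x_n-q\|^2.$$
The point $q$ exists and is unique, since $F$ is closed and convex and $G$ is Lipschitz and strongly monotone. We consider only $n$ so large that $\beta_n\le\|B\|^{-1}$. In the decomposition
$$y_n-q=\bigl[(I-\beta_nB)(W_n\rho_n-q)+\beta_n\gamma(f(x_n)-f(q))\bigr]-\beta_nGq,$$
the bracket has norm at most $(1-\mu\beta_n)\|x_n-q\|$, by (b) and Lemmas 1.3 and 1.5. Hence
$$\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|Gq\|/\mu\},$$
so all the sequences are bounded and $y_n-W_n\rho_n=O(\beta_n)$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ also gives
$$a_{n+1}\le(1-l_n)a_n+l_n\tau_n,\qquad l_n=(1-\alpha_n)\mu\beta_n,\quad\tau_n=\frac2\mu\langle Gq,q-y_n\rangle.\tag{2.1}$$

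Put $E_n=\|\rho_n-q\|^2-\|W_n\rho_n-q\|^2\ge0$. Lemma 1.5(b), the firm nonexpansivity of $P_C$, and the identity for the norm of a convex combination yield
$$\begin{aligned}a_{n+1}\le a_n+O(\beta_n)-(1-\alpha_n)\Bigl[&\Bigl(1-\frac{r_n}{2\alpha}\Bigr)\|x_n-\rho_n\|^2+E_n\\&+\|y_n-P_Cy_n\|^2+\alpha_n\|x_n-P_Cy_n\|^2\Bigr].\end{aligned}\tag{2.2}$$

Finally, let $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Along $\{n_j\}$, all four terms in the bracket of (2.2) tend to $0$. By (ii) and (iii), along this subsequence,
$$x_n-\rho_n\to0,\qquad\rho_n-W_n\rho_n\to0,\qquad x_n-y_n\to0.\tag{2.3}$$
Let $p$ be a weak cluster point of $\{y_{n_j}\}$. Lemma 1.6(c), followed by Lemma 1.5(a) for $I-(1+\nu)(I-T_k)$, shows that $p\in F(T_k)$ for every $k$.

Pass to a further subsequence on which $y_n\rightharpoonup p$ and $r_n\to r\in(0,2\alpha)$. On it, $x_n-P_C(I-rA)x_n\to0$, so $p\in\mathrm{VI}(C,A)$. Thus $p\in F$, and (1.5) gives $\limsup_j\tau_{n_j}\le0$. Lemma 1.4 applied to (2.1) shows that $x_n\to q$. □

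Preserving the fixed point set requires less than nonexpansivity. The first two weights play no part, and projections already supply the worst case.

**Theorem 2.2.** *Let $n\ge2$ and $\gamma_1,\ldots,\gamma_n>0$. The following are equivalent.*

(a) *The form $J_{2,n}$ is nonnegative.*

(b) *$F(W_n)=\bigcap_{k\le n}F(T_k)$ for all firmly nonexpansive $T_1,\ldots,T_n$ on a Hilbert space that have a common fixed point.*

(c) *The same equality holds for all projections onto closed half-planes of $\mathbb R^2$ with a common point.*

*Hence (b) holds for every $n$ if and only if $\gamma_3/4,\gamma_4/4,\ldots$ is a chain sequence.*

*Proof.* First, assume (a). Let $W_nz=z$, and let $z'$ be a common fixed point. Then $E=0$ and $d_1=0$, so (1.9) and (1.10) give
$$0=\sum_{k=1}^n\pi_k\phi_k+2J_{2,n}(\xi).$$
Thus every $\phi_k$ vanishes, and $(\xi_2,\ldots,\xi_n)$ is annihilated by the tridiagonal matrix of $J_{2,n}$. The off-diagonal entries are nonzero. Solving the recurrence from either end shows that each $d_k$ is a real multiple of $d_2$, and also a real multiple of $d_n$.

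Now $0=\phi_1=-2\gamma_2\langle d_2,x\rangle$, so $\langle d_n,x\rangle=0$. Then $0=\phi_n=2\langle d_n,x-d_n\rangle$ forces $d_n=0$. Hence all $d_k$ vanish, which means that $T_kz=z$ for all $k\le n$. The reverse inclusion is immediate. This proves (b), and (b) implies (c).

Next, suppose that (a) fails. There is a real $b$ supported in $\{2,\ldots,n\}$ with $\mathcal H_1(b)<0$. After a small perturbation, $\omega_2,\ldots,\omega_n$ are nonzero. Take $T_2,\ldots,T_n$ from Lemma 1.6(b), and set $T_1=1/u_2$. Then $d_1=0$ and $E=0$. By (1.9),
$$\gamma_1\phi_1=-\mathcal H_1(d)=-\varepsilon^2\mathcal H_1(b)+O(\varepsilon^3)>0$$
for small $\varepsilon>0$. So for every $k\le n$ we have $u_{k+1}\ne t_k$ and $\langle u_{k+1}-t_k,t_k\rangle\ge0$. The half-plane
$$C_k=\{v:\langle u_{k+1}-t_k,v-t_k\rangle\le0\}$$
therefore contains $0$, and $P_{C_k}u_{k+1}=t_k$. The mapping $W_n$ generated by these projections fixes the point $1$. This point is not in $\bigcap_kC_k$, since otherwise $u_2=1=t_1$. So (c) fails. The last assertion follows from Lemma 1.2. □

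Theorem 2.1 does not require $\{W_n\}$ to converge. The next result tells when it does.

**Theorem 2.3.** *Let the weights be admissible.*

(a) *Suppose that $\sum_k\delta_k^2=\infty$. For every family $\{T_k\}\subset\mathcal T_1$ with a common fixed point $p$, the limit $Wz=\lim_nW_nz$ exists on $H$, and*
$$\|Wz-W_nz\|\le2D_n\|z-p\|,\qquad F(W)=\bigcap_kF(T_k).$$

(b) *Suppose that $\sum_k\delta_k^2<\infty$. For the firmly nonexpansive mappings $T_k=(1+i/k)^{-1}$ on $\mathbb C$, the sequence $\{W_nz\}$ diverges for every $z\ne0$.*

*Proof.* (a) Let $N>n$, and use (1.8) at depth $N$ with $z'=p$. Since each $T_k$ is nonexpansive and $\|s_{n+1}\|\le2\|x\|$,
$$\|W_Nz-W_nz\|\le\pi_n\|U_{N,n+1}z-z\|=\pi_n(1-\delta_n)\|s_{n+1}\|\le2D_n\|z-p\|.$$
Here $D_n\to0$, so $W$ exists and satisfies the estimate. If $Wz=z$, Lemma 1.6(c) with $z_j=z$ gives $T_kz=z$ for every $k$.

(b) Put $Z_k=T_1\cdots T_k$ and $Z_0=1$. The recursion $d_k=1-T_k+\gamma_{k+1}T_kd_{k+1}$ gives
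$$1-W_n=\sum_{k\le n}\pi_k(Z_{k-1}-Z_k).$$
In this case $\pi_k\to D:=\lim_kD_k>0$, and $|Z_{k-1}-Z_k|\le1/k$. Hence
$$W_n-W_{2n}=D(Z_n-Z_{2n})+o(1).$$
Since $|Z_n|$ has a positive limit and $Z_{2n}/Z_n\to e^{-i\log2}\ne1$, the sequence $\{W_n\}$ is not Cauchy. □

We turn to the cost of large weights. For admissible weights and integers $n,m\ge1$, let
$$\varrho_n(m)=\sup\|W_n^{m+1}z-W_n^mz\|,\qquad\varrho(m)=\sup_n\varrho_n(m).$$
The first supremum runs over all Hilbert spaces, all $T_1,\ldots,T_n\in\mathcal T_1$, and all $z$ within distance $1$ of a fixed point of $W_n$. Put $h_k=\prod_{j\le k}(1+\delta_j)^{-1}$, $R_0=0$, and
$$R_K=\sum_{k=1}^K\frac1{D_kh_k^2},\qquad Q_K=\sum_{k=1}^K\delta_k^2D_kh_k^4,\qquad M_K=\max_{1\le k\le K}h_k.\tag{2.4}$$

**Theorem 2.4.** *For all admissible weights and all $n,m\ge1$,*
$$\frac1{11}\Phi_n(m)\le\varrho_n(m)\le9\,\Phi_n(m),\qquad\Phi_n(m)=\max_{1\le K\le n}\min\Bigl\{\Bigl(\frac{R_K}m\Bigr)^{1/2},\frac1{(mQ_K)^{1/4}},\frac1{M_K}\Bigr\},\tag{2.5}$$
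*where $1/0=\infty$. The lower bound already holds for linear mappings of the plane.*

*Proof.* First, we bound the residual by the energy loss $E$. Use the notation of Lemma 1.7. Since $u_{k+1}=\delta_kx+(1-\delta_k)(x-s_{k+1})$ and $w_k=t_k-(x-s_{k+1})$, we have
$$\|t_k\|\le\|u_{k+1}\|\le3\|x\|,\qquad\|d_k\|,\|w_k\|\le4\|x\|,\qquad\phi_k\le\tfrac12\|u_{k+1}\|^2\le\tfrac92\|x\|^2.$$
So (1.13) gives
$$|\delta_k|\,\|d_k\|^2\le\phi_k+10\|x\|\,\|w_k\|+|\delta_k|e_{k+1}.$$
Square this, multiply by $D_k$, and sum. Using $D_k\le2\pi_k$, (1.12), and (1.14) with $\bar e=\|x\|^2$, we obtain
$$\sum_{k=1}^nD_k\delta_k^2\|d_k\|^4\le3\|x\|^2\sum_{k=1}^n\bigl(9\pi_k\phi_k+100D_k\|w_k\|^2\bigr)+9\|x\|^2E\le309\|x\|^2E.\tag{2.6}$$

Put $v_k=d_k/h_k$. Then $v_1=x-u_1$, $v_{n+1}=0$, and $w_k=h_k(v_{k+1}-v_k)$. Suppose that $\varepsilon:=\|v_1\|>0$, and let $K\le n$ be the first index with $\|v_{K+1}\|<\varepsilon/2$. By the Cauchy–Schwarz inequality and (1.12),
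$$\frac\varepsilon2\le\sum_{k=1}^K\frac{\|w_k\|}{h_k}\le(R_KE)^{1/2}.$$
For $k\le K$ we have $\|d_k\|\ge h_k\varepsilon/2$. Therefore $\varepsilon M_K\le8\|x\|$, and (2.6) gives $\varepsilon^4Q_K\le16\cdot309\,\|x\|^2E$. Since $16\cdot309<9^4$, we have shown that for some $K\le n$,
$$\|x-u_1\|\le9\min\Bigl\{(R_KE)^{1/2},\Bigl(\frac{\|x\|^2E}{Q_K}\Bigr)^{1/4},\frac{\|x\|}{M_K}\Bigr\}.\tag{2.7}$$
The middle entry is omitted if $Q_K=0$.

Now let $W_np=p$ and $\|z-p\|\le1$. For some $0\le j\le m$, the pair $(W_n^jz,p)$ has $E\le1/m$, because these losses sum to at most $1$. This pair also has $\|x\|\le1$. Residuals do not increase along an orbit of a nonexpansive mapping, so (2.7) proves the upper bound.

Next, we construct examples. Fix $K\le n$ and $0<\varepsilon\le1/(10M_K)$. Work in $\mathbb C$ with $z=1$, $z'=0$, and $T_k=I$ for $k>K$, so that $W_n=W_K$. Put
$$b_k=\varepsilon h_k\frac{R_K-R_{k-1}}{R_K}\quad(k\le K+1),\qquad\zeta_k=b_k-(1+\delta_{k+1})b_{k+1}=\frac{\varepsilon}{D_kh_kR_K}\quad(k\le K).$$
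For $k\le K$ we have $0<\zeta_k\le b_k\le1/10$ and
$$\sum_{j=k}^KD_j\zeta_j^2=\varepsilon^2\frac{R_K-R_{k-1}}{R_K^2}=D_k\zeta_kb_k\le\frac{D_k}{100}.\tag{2.8}$$
Starting from $d_{K+1}=0$, we choose $T_K,\ldots,T_1$ in turn so that
$$d_k=a_k+ib_k\ \text{ with }a_k\in[-\tfrac12,\tfrac12],\qquad\phi_k=0,\qquad0\le e_k\le\tfrac3{100}.\tag{2.9}$$

Suppose that this has been done for the indices above $k$. Write $s_{k+1}=\sigma+i(b_k-\zeta_k)$. Then $|\sigma|\le1$ and $\sigma(2-\sigma)=e_{k+1}+(b_k-\zeta_k)^2$, so
$$0\le\sigma\le e_{k+1}+b_k^2\le\tfrac4{100}.$$
The requirement $\phi_k=0$ reads
$$\bigl(a_k-(1-\delta_k)\sigma\bigr)(1-a_k)=\delta_kb_k^2+(1-\delta_k)\zeta_kb_k.\tag{2.10}$$
The right side equals $b_k\bigl(b_k-(1-\delta_k)(b_k-\zeta_k)\bigr)$ and has modulus at most $b_k^2\le1/100$. The left side is at most $-3/4$ at $a_k=-1/2$ and at least $1/5$ at $a_k=1/2$. Hence (2.10) has a solution $a_k\in[-1/2,1/2]$.

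The number $u_{k+1}=1-(1-\delta_k)s_{k+1}$ has positive real part, so we may set $T_k=(1-d_k)/u_{k+1}$. The equality $\phi_k=0$ says that $\operatorname{Re}T_k=|T_k|^2$. Thus $T_k$ is firmly nonexpansive.

To bound $e_k$, note that $\operatorname{Im}w_k=-\zeta_k$. By (2.10),
$$|\operatorname{Re}w_k|=\Bigl|\delta_k\sigma-\frac{\delta_kb_k^2+(1-\delta_k)\zeta_kb_k}{1-a_k}\Bigr|\le|\delta_k|e_{k+1}+3|\delta_k|b_k^2+\tfrac25\zeta_k.$$
Consequently,
$$|w_k|^2\le2\zeta_k^2+3\delta_k^2e_{k+1}^2+27\delta_k^2b_k^4.\tag{2.11}$$
The same bound holds at the indices already treated. Identity (1.12) at level $k$ involves only $T_k,\ldots,T_K$, and $\sum_{j\ge k}\delta_j^2D_j\le D_{k-1}$. With (2.8), it gives
$$0\le D_{k-1}e_k=\sum_{j=k}^KD_j|w_j|^2\le\Bigl(\frac2{100}+\frac{54}{10^4}\Bigr)D_{k-1}\le\frac3{100}D_{k-1}.$$
This establishes (2.9).

Finally, sum (2.11) over all $k\le K$ with the weights $D_k$. Use (2.8), the bound $b_k\le\varepsilon h_k$, and (1.14) with $\bar e=3/100$. The result is
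$$E\le\frac{2\varepsilon^2}{R_K}+\frac{27}{100}E+27\varepsilon^4Q_K,\qquad\text{so}\qquad E\le\frac{3\varepsilon^2}{R_K}+40\varepsilon^4Q_K.$$
Take $K$ attaining the maximum in (2.5), and take $\varepsilon=\Phi_n(m)/10$. Then $mE\le0.034$. The mapping $W_n$ is the complex number $1-s_1$, with $|W_n|^2=1-E$ and $\operatorname{Im}s_1=\varepsilon$. Therefore
$$\varrho_n(m)\ge|W_n|^m|s_1|\ge(1-mE)\,\varepsilon\ge\frac{\Phi_n(m)}{11}.\qquad\square$$

The first consequence singles out the plain product $T_1\cdots T_n$.

**Corollary 2.5.** *Let the weights be admissible. If all $\gamma_k=1$, then $\varrho(m)\ge1/11$ for every $m$. In every other case $\varrho(m)=O(m^{-1/4})$. Moreover, $\varrho(m)=O(m^{-1/2})$ if and only if $\sup_KR_K<\infty$.*

*Proof.* If all $\gamma_k=1$, then $R_K=K$, $Q_K=0$, and $M_K=1$, and we take $n=K=m$. Otherwise, let $K_0$ be the first index with $\delta_{K_0}\ne0$. In (2.5), use the first entry for $K<K_0$, and use $Q_K\ge Q_{K_0}>0$ for $K\ge K_0$. For the last assertion, the minimum in (2.5) never exceeds $(R_K/m)^{1/2}$, and equals it when $K$ is fixed and $m$ is large. □

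All intermediate exponents occur. Below, $\asymp$ denotes two-sided bounds with constants depending only on $\lambda$.

**Corollary 2.6.** *Let $\lambda>-1/2$ and $\lambda\ne0$. The weights*
$$\gamma_1=\frac1{1+\lambda},\qquad\gamma_k=1+\frac{\lambda(1-\lambda)}{(k+\lambda-1)(k+\lambda)}\quad(k\ge2)$$
*are admissible, and for $m\ge2$,*
$$\varrho(m)\asymp\begin{cases}m^{-1/4},&\lambda<1/4,\\(m\log m)^{-1/4},&\lambda=1/4,\\m^{-\lambda},&1/4<\lambda<1/2,\\(m^{-1}\log m)^{1/2},&\lambda=1/2,\\m^{-1/2},&\lambda>1/2.\end{cases}$$

*Proof.* Equation (1.11) holds with $\delta_k=-\lambda/(k+\lambda)$ for $k\ge1$. Hence $D_k\asymp1$, $h_k\asymp k^\lambda$, and
$$R_K\asymp\sum_{k\le K}k^{-2\lambda},\qquad Q_K\asymp\sum_{k\le K}k^{4\lambda-2},\qquad M_K\asymp K^{\max\{\lambda,0\}}.$$
For the lower bounds, take $K=m$ if $\lambda<1/2$, $K=\lceil\sqrt m\,\rceil$ if $\lambda=1/2$, and $K=1$ if $\lambda>1/2$.

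For the upper bounds, use the second entry of the minimum in (2.5) if $\lambda<1/4$. If $\lambda=1/4$, use the first entry for $K\le\sqrt m$ and the second for larger $K$. If $\lambda>1/4$, use the first entry for $K\le m$ and the third for larger $K$. □

Estimate (2.7) also makes the averaging with $x_n$ in (1.4) optional.

**Corollary 2.7.** *Let the weights be admissible and not all equal to $1$, and let $T_k\in\mathcal T_1$. Then (1.4) converges strongly to $q$ for standard data, even if the requirements on $\{\alpha_n\}$ are reduced to $\alpha_n\in[0,1)$ and $\limsup_n\alpha_n<1$. In particular, this applies to $T_k=\frac12(I+S_kP_C)$ for arbitrary nonexpansive $S_k:C\to C$ with $\bigcap_kF(S_k)\cap\mathrm{VI}(C,A)\ne\emptyset$.*

*Proof.* The lower bound on $\alpha_n$ was used only to obtain (2.3). With $K_0$ as above, (2.7) gives
$$\|\rho_n-W_n\rho_n\|\le9\max\Bigl\{(R_{K_0}E_n)^{1/2},\bigl(\|\rho_n-q\|^2E_n/Q_{K_0}\bigr)^{1/4}\Bigr\}.$$
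So (2.3) follows from the first two terms in the bracket of (2.2). For the last assertion, $\frac12(I+S_kP_C)$ is firmly nonexpansive on $H$, and its fixed point set is $F(S_k)$. □

For a constant weight, the thresholds are explicit.

**Corollary 2.8.** *Let $\gamma_k=\eta>0$ for all $k$.*

(a) *$W_n$ is nonexpansive for all firmly nonexpansive families if and only if $\eta\le\sec^2\frac{\pi}{2n+2}$.*

(b) *For $n\ge3$, the conditions of Theorem 2.2 hold if and only if $\eta\le\sec^2\frac\pi n$.*

(c) *For strict pseudocontractions, $\nu=-\theta$ with $0<\theta<1$, the conditions of Theorem 2.1 hold if and only if $\eta\le\bigl(\frac{1-\theta}{1+\theta}\bigr)^2$.*

*Proof.* By Lemma 1.6(a), (b) and (1.10), the property in (a) is equivalent to the nonnegativity of $J_{0,n}$. The matrices of $J_{0,n}$ and $J_{2,n}$ have the form $I-\sqrt\eta\,X$. Here $X$ is the Jacobi matrix of the Chebyshev polynomials of the first kind, of order $n+1$, and of the second kind, of order $n-1$, respectively. The largest eigenvalues are $\cos\frac\pi{2n+2}$ and $\cos\frac\pi n$, which proves (a) and (b).

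For (c), put $\xi_k=\sqrt{\pi_k}\,d_k$, and let $S$ be the backward shift on $\ell^2$. Then
$$\mathcal H_{-\theta}(d)=(1-\eta)\|\xi\|^2-\theta\|(I-\sqrt\eta\,S)\xi\|^2.$$
Since $\|I-\sqrt\eta\,S\|=1+\sqrt\eta$, this form is nonnegative exactly when $\theta(1+\sqrt\eta)\le1-\sqrt\eta$. □

*Remark 2.9.* By Favard's theorem [13] and Lemma 1.2, admissible weights correspond to the symmetric probability measures with infinite support in $[-1,1]$. The link is the recurrence $p_{k+1}(t)=tp_k(t)-c_kp_{k-1}(t)$ for the monic orthogonal polynomials, and $\pi_n=2^{2n-1}\|p_n\|^2$. The plain product corresponds to the Chebyshev measure, and Corollary 2.6 to the Gegenbauer measures. By Szegő's theorem [17], case (b) of Theorem 2.3 occurs exactly when the measure satisfies the Szegő condition.

## References

[1] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, no. 2, pp. 387–404, 2001.

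[2] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, no. 1, pp. 43–52, 2006.

[3] P. Cheng and A. Zhang, "Some results on an infinite family of nonexpansive mappings and an inverse-strongly monotone mapping in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2012, Article ID 893635, 2012.

[4] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

[5] N. Ogura and I. Yamada, "Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping," *Numerical Functional Analysis and Optimization*, vol. 23, pp. 113–137, 2002.

[6] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

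[7] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *Journal of Global Optimization*, vol. 82, pp. 351–373, 2022.

[8] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," *Fixed Point Theory and Algorithms for Sciences and Engineering*, 2021, arXiv:1912.13165.

[9] X. Huang, E. K. Ryu, and W. Yin, "Tight coefficients of averaged operators via scaled relative graph," *Journal of Mathematical Analysis and Applications*, vol. 490, Article ID 124211, 2020.

[10] K. Burrage and J. C. Butcher, "Stability criteria for implicit Runge–Kutta methods," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 46–57, 1979.

[11] G. Dahlquist and R. Jeltsch, "Generalized disks of contractivity for explicit and implicit Runge–Kutta methods," Report TRITA-NA-7906, Royal Institute of Technology, Stockholm, 1979.

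[12] H. S. Wall, *Analytic Theory of Continued Fractions*, Van Nostrand, New York, 1948.

[13] T. S. Chihara, *An Introduction to Orthogonal Polynomials*, Gordon and Breach, New York, 1978.

[14] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[15] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[17] B. Simon, *Szegő's Theorem and Its Descendants*, Princeton University Press, Princeton, 2011.
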